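# Volume Growth and the Stein Effect in Regular Invariant Estimation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when shrinkage improves on the best equivariant estimator. The question arises in the double shrinkage problem of Jing, Li, Pan and Zhou (2016), where the estimand, a mean together with a variance, is an element of a noncommutative group. We treat invariant models whose parameter space is an orbit of a closed connected group of affine maps, under any invariant positive definite quadratic loss. We assume identifiability, finite Fisher information and polynomial decay of the Hellinger affinity. For every fixed sample size $n$ beyond a threshold, the best equivariant estimator is admissible if and only if the volume of balls in the parameter space grows at most quadratically. It is minimax if and only if the group is amenable. When it is inadmissible, it can be improved at every parameter value by an amount of order $n^{-2}$. The threshold on $n$ cannot be removed. For one or two normal populations under scale-invariant loss, shrinking both means and variances gains order $n^{-2}$, whereas shrinking either alone gains $o(n^{-2})$ on average over compact sets.

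KEY WORDS: Admissibility; Amenable group; Double shrinkage; Equivariant estimation; Stein's phenomenon; Volume growth.

## 1 Introduction

Consider $p$ populations observed $n$ times each,
$$Y_{ij}=\theta_i+\sigma_i\varepsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,n, \tag{1}$$
where the errors are independent with a known density. With normal errors and known variances, the vector of sample means is admissible under squared error loss exactly when $p\le2$ (Stein, 1956; James and Stein, 1961). Brown (1966) found the same cutoff for a wide class of location families and losses. Much of shrinkage methodology grew from this fact, including the estimators that Xie, Kou and Brown (2012) tune by Stein's unbiased risk estimate.

Jing, Li, Pan and Zhou (2016) let the variances be unknown and made them part of the estimand. They shrink means and variances together under a joint quadratic loss, and argue that this brings a further benefit. Their theory, like the empirical Bayes theory of Ho (2025), concerns large $p$.

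The joint problem raises a more basic question, because counting dimensions no longer gives the right answer. For one normal population the estimand has dimension two, yet the usual estimator is inadmissible (Stein, 1964; see Brown, 1968, for other error laws). Unlike a pair of means, the pair $(\theta,\sigma)$ belongs to a noncommutative group, that of the maps $y\mapsto\theta+\sigma y$. For which groups, then, is there a Stein effect?

We answer this for closed connected groups of affine maps, under the regularity conditions (C1)–(C3) below and for every fixed sample size $n\ge n_0$. There are three conclusions.

(i) Under invariant quadratic loss, the best equivariant estimator is admissible if and only if the parameter space has at most quadratic volume growth. Thus "three dimensions" in Stein's theorem is a special case of "faster than quadratic growth".

(ii) The same estimator is minimax if and only if the group is amenable. The converse of the Hunt–Stein theorem therefore holds in each such model separately.

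(iii) For at most two normal populations under scale-invariant loss, a gain of the optimal order $n^{-2}$ requires shrinking both the means and the variances.

The positive halves of (i) and (ii) rest on classical ideas. Amenability gives minimaxity by the Hunt–Stein theorem (Kiefer, 1957; Bondar and Milnes, 1981). Our admissibility proof is Blyth's (1951) method, in the form developed by Stein (1959), Zidek (1970) and Eaton (1992). The new content is the two converses.

The link between admissibility and recurrence goes back to Brown (1971) for the normal mean, and Brown (1979) extended it heuristically to general problems. Levit (1986) and Komaki (2006) relate improvements in second order asymptotic risk to positive solutions of elliptic equations or inequalities. Such expansions do not by themselves give domination at any fixed $n$, since the remainder must be smaller than the gain over the whole of a noncompact space. Exact results are available for particular structures, such as a normal mean with unknown scale (Maruyama and Strawderman, 2020) and Fréchet means in products of nonpositively curved spaces (McCormack and Hoff, 2022). We know of no earlier exact criterion for general groups. The groups that we find admissible are those that carry recurrent random walks (Baldi, 1981), and our reduction to a few model quotients is borrowed from that subject.

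Section 2 sets out the model and the main theorems. Section 3 extends the inadmissibility result to other losses, and Section 4 returns to double shrinkage. Section 5 gives examples, and Section 6 contains the proofs.

## 2 Simultaneous estimation in a group model

Let $G$ be a closed connected group of invertible affine maps of $\mathbb R^r$, and let the parameter space $\Theta\subset\mathbb R^r$ be an orbit of $G$ with more than one point. The group also acts measurably on a standard Borel sample space. We observe $Y=(Y_1,\dots,Y_n)$, independent with law $P_\eta$, where $P_{g\eta}=gP_\eta$. The laws have jointly measurable densities satisfying $f_{g\eta}(gy)=J(g,y)f_\eta(y)$ for some $J>0$.

Estimates take values in $\mathbb R^r$, and the loss is
$$l(\eta,a)=(a-\eta)^TQ(\eta)(a-\eta),\qquad Q(\eta)\ \text{positive definite},\qquad l(g\eta,ga)=l(\eta,a). \tag{2}$$
Choose coordinates so that $0\in\Theta$ and $Q(0)=I$. Then $l(g0,a)=\|g^{-1}a\|^2$, and the stabilizer $K$ of $0$ is a compact group of orthogonal maps.

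The form $Q$ defines an invariant Riemannian metric on $\Theta\cong G/K$. Let $d(g)$ be the distance from $0$ to $g0$, and let $\mathrm{vol}(t)$ be the volume of a ball of radius $t$. Whether $\mathrm{vol}(t)=O(t^2)$ as $t\to\infty$ does not depend on the choice of invariant metric, so one may equally use the Fisher information metric.

Regard $g$ as an $(r+1)\times(r+1)$ matrix with operator norm $\|g\|$, and put
$$\omega(g)=d(g)+\|g\|+\|g^{-1}\|,\qquad \alpha(g)=\int\sqrt{f_{g0}f_0}.$$
We use three conditions.

- **(C1)** The laws $P_\eta$, $\eta\in\Theta$, are distinct.
- **(C2)** $1-\alpha(g)\le C\,d(g)^2$ for some constant $C$.
- **(C3)** $\alpha(g)\le C\,\omega(g)^{-\epsilon}$ for some constants $C$ and $\epsilon>0$.

**Remark.** Condition (C2) is the Hellinger form of finite Fisher information. Condition (C3) is a weak tail condition, which the Cauchy location–scale family satisfies.

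An estimator is equivariant if $\delta(gy)=g\delta(y)$ on an invariant set of probability one. Its risk $R(\eta,\delta)=E_\eta l(\eta,\delta)$ is then constant. We write $\hat\eta^E$ for the equivariant estimator of smallest risk, and
$$\Delta(\eta,\delta)=R(\eta,\hat\eta^E)-R(\eta,\delta)$$
for the gain of a competitor $\delta$.

**Theorem 1.** *Assume (C1)–(C3). There is an $n_0$ such that for every $n\ge n_0$, the estimator $\hat\eta^E$ exists, is unique up to null sets, and has the following properties.*

*(a) If $\mathrm{vol}(t)=O(t^2)$, then $\hat\eta^E$ is admissible.*

*(b) Otherwise there are a positive continuous function $w$ on $\Theta$, not depending on $n$, and an estimator $\hat\eta^S$ such that*
$$\Delta(\eta,\hat\eta^S)\ge n^{-2}w(\eta)\qquad\text{for all }\eta\in\Theta. \tag{3}$$

*(c) $\hat\eta^E$ is minimax if and only if $G$ is amenable. If $G$ is not amenable, (3) holds with a constant $w$.*

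The next theorem shows that the order in (3) is the best possible.

**Theorem 2.** *Assume (C1)–(C3), and let $B\subset\Theta$ be compact. There is a constant $C_B$ such that, for all large $n$, every estimator with $\Delta(\cdot,\delta)\ge0$ satisfies $\int_B\Delta(\eta,\delta)\,d\eta\le C_Bn^{-2}$, where $d\eta$ is Riemannian volume.*

The estimator $\hat\eta^S$ moves $\hat\eta^E$ a distance of order $1/n$ along a vector field. To leading order, the change in risk has Stein's form, a divergence plus a squared norm. The main task is to find fields for which the neglected terms are uniformly smaller than the divergence. Different constructions are needed for nonamenable groups, amenable groups of exponential growth, and groups of polynomial growth.

## 3 Shrinkage under other loss functions

The inadmissibility does not depend on the loss being quadratic. Write $U_n=O_*(a_n)$ if $\limsup_nE\|U_n/a_n\|^j<\infty$ for every $j\ge1$. Call a sequence of $\Theta$-valued equivariant estimators $\hat\eta_n$ *root-$n$* if, under $\eta=0$, we have $\hat\eta_n=Z0$ for a random $Z\in G$ with
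$$d(Z)=O_*(n^{-1/2}),\qquad \omega(Z)=O_*(1). \tag{4}$$

Consider a loss $l(g0,a)=\ell(g^{-1}a)$ for $a\in\Theta$, where $\ell$ is $K$-invariant and three times continuously differentiable. Suppose that $\ell$ has zero gradient and positive definite Hessian at $0$. Suppose also that $\ell$, its gradient and its Hessian at $g0$ are bounded by a power of $\omega(g)$. Kullback–Leibler loss for a normal mean and covariance matrix is one example.

**Theorem 3.** *Assume (C2), and suppose that $\mathrm{vol}(t)$ is not $O(t^2)$. Under any such loss, every root-$n$ sequence of equivariant estimators is inadmissible for all large $n$. If $G$ is not amenable, it is also not minimax for all large $n$.*

We prove the converse, admissibility under quadratic growth, only for the loss (2).

## 4 Double shrinkage of means and variances

In model (1), let $\eta=(\theta_i,\sigma_i^2)_{i\le p}$ and
$$l(\eta,\hat\eta)=\sum_{i=1}^p\left\{\frac{(\hat\theta_i-\theta_i)^2}{\sigma_i^2}+\frac{(\hat\sigma_i^2-\sigma_i^2)^2}{\sigma_i^4}\right\}. \tag{5}$$
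This is the scale-invariant version of the joint loss of Jing, Li, Pan and Zhou (2016). We make no claim about their unweighted loss. Here $G$ is the product of $p$ location–scale groups. Each factor of $\Theta$ is a hyperbolic plane, so the growth is exponential even for $p=1$.

**Theorem 4.** *Suppose that the errors have an absolutely continuous density $f$ with $\int(1+x^2)f'^2/f<\infty$, and a finite absolute moment of some positive order. There is an $n_0$, depending only on $f$, such that (3) holds under the loss (5) for all $n\ge n_0$ and all $p\ge1$.*

For normal errors, $\hat\eta^E$ consists of $\bar Y_i$ and $\sum_j(Y_{ij}-\bar Y_i)^2/(n+1)$. Stein's (1964) improvement alters only the second of these. For $p\le2$, no improvement of that kind reaches the order in (3).

**Theorem 5.** *Let the errors be normal, let $p\le2$, and use the loss (5). Suppose that $\Delta(\cdot,\delta_n)\ge0$ for each $n$.*

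*(a) If $\delta_n$ has the same variance estimates as $\hat\eta^E$, then $\Delta(\cdot,\delta_n)=0$.*

*(b) If $\delta_n$ has the same mean estimates as $\hat\eta^E$, then $\int_B\Delta(\eta,\delta_n)\,d\eta=o(n^{-2})$ for every compact $B$.*

Part (a) is classical and is stated for comparison. Theorems 4 and 5 show that the two kinds of shrinkage together achieve an order of gain that neither achieves alone.

## 5 Examples

Any closed connected matrix group fits Section 2, with $\eta=g$ and loss $\|g^{-1}a-I\|_F^2$. Table 1 lists some consequences of Theorem 1.

Table 1. *The best equivariant estimator under (2), (C1)–(C3) and $n\ge n_0$.*

| Estimand | Dimension | Growth | Admissible | Minimax |
|---|---|---|---|---|
| $p$ means, known variances | $p$ | $t^p$ | iff $p\le2$ | yes |
| $p$ variances, known means | $p$ | $t^p$ | iff $p\le2$ | yes |
| One mean and one variance | 2 | exponential | no | yes |
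| Rigid motion of the plane | 3 | $t^2$ | yes | yes |
| Two means and a rotation of $\mathbb R^k$ | $2+k(k-1)/2$ | $t^2$ | yes | yes |
| Rigid motion of space | 6 | $t^3$ | no | yes |
| Unit upper triangular $3\times3$ matrix | 3 | $t^4$ | no | yes |
| Mean and covariance in $\mathbb R^p$, $p\ge2$, all orientation-preserving affine maps | $p(p+3)/2$ | exponential | no | no |

The threshold $n_0$, which we do not compute, cannot be removed. Let $\eta\in(\mathbb C\setminus\{0\})^3$, with loss $\sum_i|a_i/\eta_i-1|^2$. Observe $\eta_i\exp(N_i+\sqrt{-1}\,\psi_i)$ for $i=1,2,3$, where the $N_i$ are standard normal, the $\psi_i$ have density proportional to $3+\cos2\psi+\cos3\psi$, and all six are independent. Conditions (C1)–(C3) hold and the growth is cubic. For $n=1$, however, $\hat\eta^E=0$, because $E\exp(\sqrt{-1}\,\psi_i)=0$. For the same reason, $0$ is the unique Bayes estimator under the uniform prior on $|\eta_1|=|\eta_2|=|\eta_3|=1$. It is therefore admissible.

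## 6 Proofs

We begin with notation and four standard facts. Constants $c,C$ do not depend on $n$ or $g$. The relation $O_*$ is preserved by sums, products and conditional expectations.

Write $\dot g$ for the linear part of $g$. Let $\mathfrak g$ and $\mathfrak k$ be the Lie algebras of $G$ and $K$, and let $\mathfrak m$ be an $\mathrm{Ad}(K)$-invariant complement of $\mathfrak k$. For $v\in\mathfrak m$ put $\iota v=\frac d{dt}\exp(tv)0|_{t=0}$, so that $\iota\,\mathrm{Ad}(\kappa)=\kappa\iota$ for $\kappa\in K$. Give $\mathfrak g$ an $\mathrm{Ad}(K)$-invariant inner product for which $\mathfrak m\perp\mathfrak k$ and $\iota$ is an isometry.

Let $|g|$ be the distance from the identity in the resulting left-invariant metric on $G$. Then $d(g)\le|g|\le d(g)+C$, so $G$ and $\Theta$ have the same growth. For $v\in\mathfrak g$ write $(vF)(g)=\frac d{dt}F(g\exp tv)|_{t=0}$. Given an orthonormal basis $(v_i)$ and $\gamma=\sum\gamma_iv_i$, put $\operatorname{div}\gamma=\sum v_i\gamma_i$.

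Let $\nu$ be right Haar measure and
$$\mathcal E_u(z)=\int\{u(xz)-u(x)\}^2\,\nu(dx).$$
The function $\mathcal E_u^{1/2}$ is subadditive and invariant under inversion. Integration along a shortest path gives
$$\mathcal E_u(z)\le|z|^2\int|\nabla u|^2d\nu. \tag{6}$$

- **(F1)** (Greenleaf, 1969; Paterson, 1988.) For a connected Lie group, each of the following is equivalent to amenability. There is a right-invariant mean on the bounded functions $F$ for which $z\mapsto F(\cdot\,z)$ is continuous in the supremum norm. There are unit vectors $u_j\ge0$ in $L^2(\nu)$ with $\mathcal E_{u_j}(z)\to0$ for every $z$. Every semisimple quotient of $\mathfrak g$ is compact.
- **(F2)** (Guivarc'h, 1973; Jenkins, 1973.) A connected Lie group has polynomial growth if and only if $\mathfrak g$ is of type R, meaning that every $\mathrm{ad}\,v$ has purely imaginary spectrum. Such a group is unimodular and amenable.
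- **(F3)** (Losert, 2001, 2020.) A connected Lie group of polynomial growth has a continuous homomorphism with compact kernel onto a closed cocompact subgroup of $N\rtimes K'$. Here $N$ is a simply connected nilpotent Lie group and $K'$ is a compact group of its automorphisms.
- **(F4)** (Montgomery, 1950.) If a connected Lie group acts transitively on a compact manifold with connected stabilizer, then some compact subgroup acts transitively.

The first lemma supplies a preliminary estimator. Its proof adapts an argument of Ibragimov and Has'minskii (1981, Chapter I).

**Lemma 1.** *Assume (C1)–(C3). For large $n$, one can draw $X\in G$ given $Y$ from the density proportional to $\prod_jf_{x0}(Y_j)^{1/2}$ with respect to left Haar measure $dx$. This rule is equivariant, and under $\eta=g0$ the variable $Z=g^{-1}X$ satisfies (4).*

**Proof.** The Hellinger distance $h=(2-2\alpha)^{1/2}$ is subadditive on $G$, and is continuous by (C2). By (C1), it is bounded below on $\{\exp v:v\in\mathfrak m,\ t_0/2\le|v|\le t_0\}$ for small $t_0$. Since $h(\exp v)\ge h(\exp jv)/j$, we get $h(\exp v)\ge c|v|$ for small $v\in\mathfrak m$. Compactness and (C3) now give
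$$\alpha(z)\le e^{-c\,d(z)^2}\ \text{ if }d(z)\le1,\qquad \alpha(z)\le\omega(z)^{-c}\ \text{ if }d(z)>1.$$

Next, $\int\omega^{-j}dz<\infty$ for large $j$. Indeed, as $G$ is closed, two points of $\{\omega\le t\}$ at distance at least $1$ in $G$ differ by at least $c/t$ in matrix norm. So $\{\omega\le t\}$ is covered by polynomially many unit balls. With $s=\dim\Theta$, and using $\omega\ge2$, it follows that
$$\limsup_n\ n^{s/2}\int(\sqrt n\,d+\omega)^j\alpha^n\,dz<\infty\qquad\text{for every }j. \tag{7}$$

Take $\eta=0$ and put $\Lambda(z)=\prod_j\{f_{z0}(Y_j)/f_0(Y_j)\}^{1/2}$. Then $E\Lambda(z)=\alpha(z)^n$ and $E\{\Lambda(z)-1\}^2\le Cn\,d(z)^2$. For $0<b\le1$, the set $B=\{d\le b/\sqrt n\}$ has measure $|B|\ge c(b/\sqrt n)^s$, and Chebyshev's inequality gives $P(\int_B\Lambda<|B|/2)\le Cb^2$. Hence $0<\int\Lambda<\infty$ almost surely, and for any measurable $S\subset G$,
$$P(Z\in S)\le Cb^2+Cb^{-s}I(S),\qquad I(S)=n^{s/2}\int_S\alpha^n.$$
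Optimizing over $b$ yields $P(Z\in S)\le CI(S)^{2/(s+2)}$. Apply this to $S=\{\sqrt n\,d+\omega>t\}$ and use (7) to obtain (4). Equivariance follows from the transformation rule for the densities. $\square$

Put $A=X^{-1}Y$. The law of $(Z,A)$ does not depend on $g$, and $(X,A)=(gZ,A)$ determines $Y$. An equivariant estimator equals $X\delta(A)$. Among all estimators $Xc(A)$, the risk $E\|Zc(A)\|^2$ is uniquely minimized by
$$c(A)=-E(\dot Z^T\dot Z\mid A)^{-1}E(\dot Z^TZ0\mid A).$$
Averaging $Xc(A)$ over $X$ given $Y$ produces an equivariant function of $Y$ with no larger risk. By uniqueness, this average equals $Xc(A)$ almost surely, and it is $\hat\eta^E$.

Write $e=g^{-1}\hat\eta^E=Z0+\dot Zc(A)$ for its standardized error. Since $\|E(\dot Z^T\dot Z\mid A)^{-1}\|\le E(\|\dot Z^{-1}\|^2\mid A)$, we have
$$c(A)=O_*(n^{-1/2}),\qquad e=O_*(n^{-1/2}),\qquad E(\dot Z^Te\mid A)=0. \tag{8}$$
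Every estimator has the form $X\{c(A)+\gamma(X,A)\}$, and its gain at $g0$ is
$$\Delta(g)=-2E\langle e,\dot Z\gamma(gZ,A)\rangle-E\|\dot Z\gamma(gZ,A)\|^2. \tag{9}$$

**Lemma 2.** *Let $(Z,e,A)$ be any random triple with $e$ and $\|\dot Z\|$ square integrable. Suppose that $\gamma$ takes values in a subspace on which $b\mapsto E(\langle e,\dot Zb\rangle\mid A)$ vanishes, and that $\Delta$ in (9) is bounded. Let $Z'$ be a conditionally independent copy of $Z$ given $A$, and put $H=\|e\|^2\|\dot Z'\|^2E(\|\dot Z^{-1}\|^2\mid A)$. Then for every $u\in L^2(\nu)$,*
$$\int\Delta\,u^2d\nu\le4E\{H\,\mathcal E_u(ZZ'^{-1})\}.$$

**Proof.** Substitute $x=gZ$ and use right invariance of $\nu$. For fixed $x$ and $A$, put $b=\gamma(x,A)$ and $U=u(xZ^{-1})$, and let $E_A$ denote expectation given $A$. The integrand is $-2E_AU^2\langle e,\dot Zb\rangle-S$, where $S=E_AU^2\|\dot Zb\|^2$. We may assume $b\ne0$.

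Let $\bar U=E_A(U\|\dot Zb\|^2)/E_A\|\dot Zb\|^2$. By the orthogonality assumption, $U^2$ may be replaced in the first term by $(U-\bar U)(U+\bar U)$. Also $E_A(U+\bar U)^2\|\dot Zb\|^2\le4S$. The Cauchy–Schwarz inequality bounds the integrand by
$$4(TS)^{1/2}-S\le4T,\qquad T=E_A(U-\bar U)^2\|e\|^2.$$
Jensen's inequality gives $\|\dot Z'b\|^2/E_A\|\dot Zb\|^2\le\|\dot Z'\|^2E_A\|\dot Z^{-1}\|^2$, and then
$$T\le E_A\big[H\{u(xZ^{-1})-u(xZ'^{-1})\}^2\big].$$
Integrate over $x$ and $A$. $\square$

**Lemma 3.** *Assume (C2). If $T$ is an equivariant estimator with $T=O_*(n^{-1/2})$ under $\eta=0$, then the smallest eigenvalue of $n\,\iota^TE_0(TT^T)\iota$ is bounded away from zero for large $n$.*

**Proof.** This is the Cramér–Rao argument. Let $v\in\mathfrak m$ be a unit vector, and put $b=\iota v$ and $g=\exp tv$. By equivariance,
$$E_{g0}\langle T,b\rangle-E_0\langle T,b\rangle=t\{1+O(n^{-1/2})\}+O(t^2).$$
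The Hellinger distance between the two laws of $Y$ is at most $C\sqrt n\,t$. The left side is therefore at most $C\sqrt n\,t\{(E_{g0}\langle T,b\rangle^2)^{1/2}+(E_0\langle T,b\rangle^2)^{1/2}\}$. Divide by $t$ and let $t\downarrow0$. $\square$

The next lemma is the core of the paper. Fix a small $t_0>0$. Let $\operatorname{Log}z$ be the logarithm of $z$ if $|z|\le t_0$, and $0$ otherwise.

**Lemma 4.** *Suppose that $\mathrm{vol}(t)$ is not $O(t^2)$. Let $(Z_n,k_n)\in G\times\mathfrak g$ satisfy*
$$|Z_n|=O_*(n^{-1/2}),\quad\omega(Z_n)=O_*(1),\quad k_n=O_*(n^{1/2}),\quad Ek_n=0,\quad E\{k_n(\operatorname{Log}Z_n)^T\}\to I.$$
*There are a bounded positive continuous function $w$ and continuous maps $\gamma_n:G\to\mathfrak g$ such that, for all large $n$ and all $g,z\in G$,*
$$E\langle k_n,\gamma_n(gZ_n)\rangle\le-w(g),\qquad|\gamma_n(gz)|^2\le C\omega(z)^2w(g). \tag{10}$$
*If $G$ is not amenable, $w$ is constant.*

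**Proof.** In Cases 1 and 2 we construct a smooth field $\gamma$ and a weight $w\le1$ such that
$$\operatorname{div}\gamma\le-2w,\qquad|\gamma|+|v_i\gamma|+|v_iv_j\gamma|\le Cw,\qquad w(gz)\le C\omega(z)^2w(g). \tag{11}$$
This suffices. Taylor's formula for $|z|\le t_0$, and the bound on $|\gamma|$ otherwise, give
$$|\gamma(gz)-\gamma(g)-\{(\operatorname{Log}z)\gamma\}(g)|\le C|z|^2\omega(z)^2w(g). \tag{12}$$
Hence $E\langle k_n,\gamma(gZ_n)\rangle=\operatorname{div}\gamma(g)+o(1)w(g)$ uniformly in $g$, and (10) holds with $\gamma_n=\gamma$.

*Case 1: $G$ is not amenable.* We use a duality familiar from Block and Weinberger (1992). Let $\mathcal C$ be the space of bounded smooth functions whose left-invariant derivatives of every order are bounded. Suppose that $\sup\operatorname{div}\gamma\ge0$ for every $\gamma$ with components in $\mathcal C$. By the Hahn–Banach theorem, some mean on the bounded functions vanishes on all these divergences. For $F\in\mathcal C$,
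$$F(\cdot\exp v)-F=v\int_0^1F(\cdot\exp tv)\,dt$$
is such a divergence. As $G$ is connected, the mean is right-invariant on $\mathcal C$. By smoothing, $\mathcal C$ is uniformly dense in the function space of (F1), so $G$ is amenable, a contradiction. Thus some $\gamma$ has $\sup\operatorname{div}\gamma<0$. After rescaling, (11) holds with $w=1$.

*Case 2: $G$ is amenable and does not have polynomial growth.* We first show that $G$ acts by similarities on a Euclidean space. By (F2), $\mathfrak g$ is not of type R. Let $\mathfrak q$ be a quotient of $\mathfrak g$ of least dimension that is not of type R. By (F1) it is not semisimple, so it has a minimal nonzero abelian ideal $\mathbb W$. The quotient $\mathfrak q/\mathbb W$ is of type R.

The action of $\mathfrak q$ on $\mathbb W$ is irreducible, so its image is the sum of its center and a semisimple algebra. The latter is compact by (F1). By Schur's lemma the center lies in a copy of $\mathbb R$ or $\mathbb C$ that commutes with the action. Hence, for a suitable inner product on $\mathbb W$, every element of $\mathfrak q$ acts as a scalar plus a skew-symmetric map.

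Since $\mathfrak q$ is not of type R, some $x\in\mathfrak q$ acts on $\mathbb W$ as $I+S$ with $S$ skew-symmetric. The eigenvalues of $\mathrm{ad}\,x$ have real part $1$ on $\mathbb W$ and real part $0$ on $\mathfrak q/\mathbb W$. The generalized eigenspaces with imaginary eigenvalues therefore span a subalgebra $\mathfrak h$ that contains $x$ and is complementary to $\mathbb W$.

Thus $\mathfrak q=\mathbb W\rtimes\mathfrak h$ acts on $\mathbb W$ by affine vector fields, and the universal cover of $G$ acts by similarities. The image group contains all translations and the map $\exp(I+S)$, so its center is trivial. The action therefore factors through $G$. Write it as $z\cdot u=B_zu+t_z$.

Choose $x_0,x_1,\dots,x_q\in\mathfrak g$, where $q=\dim\mathbb W$, such that $x_0$ generates the field $(I+S)u$ and $x_1,\dots,x_q$ generate the coordinate translations. Put
$$u=u(g)=g^{-1}\cdot0,\qquad w=(1+|u|^2)^{-1/2},\qquad\gamma=2\Big(-4w\,x_0+w^3\sum_{j=1}^qu_jx_j\Big).$$
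On functions of $u$, the derivative $x_0$ acts as $-\langle(I+S)u,\nabla\rangle$, and $x_j$ acts as $-\partial/\partial u_j$. Therefore
$$\tfrac12\operatorname{div}\gamma=-4|u|^2w^3-qw^3+3|u|^2w^5\le-(1+|u|^2)w^3=-w.$$
Derivatives of order $j$ in $u$ of the coefficients of $\gamma$ are $O(w^{1+j})$, and each $v_i$ acts as an affine vector field. This gives the second bound in (11).

Finally, $u(g)=z\cdot u(gz)$, so $w(gz)\le C(1+\|B_z\|+|t_z|)w(g)$. For $j\ge1$, the element $\mathrm{Ad}(z)x_j$ generates translation by the $j$th column of $B_z$. The element $\mathrm{Ad}(z)x_0$ generates the field $(I+B_zSB_z^{-1})(u-t_z)$, whose value at $0$ has norm at least $|t_z|$. Hence $\|B_z\|+|t_z|\le C\|\mathrm{Ad}\,z\|\le C\omega(z)^2$, which completes (11).

*Case 3: $G$ has polynomial growth.* Here (11) need not be attainable, because rotations can make the derivatives of a field as large as the field itself. We cancel the offending term exactly.

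*Step 1: a transitive action.* Apply (F3), let $G'$ be the image of $G$, and replace $K'$ by its identity component. By (F4), a compact subgroup of $N\rtimes K'$ is transitive on $(N\rtimes K')/G'$. Every compact subgroup is conjugate into the maximal compact subgroup $K'$, so $N\rtimes K'=G'K'$. Thus $G$ acts transitively on $N$ by maps $x\mapsto b(g)\cdot\varrho(g)x$, with $\varrho(g)\in K'$.

The groups $G$ and $N$ have the same growth, so $N$ is not $\mathbb R^q$ with $q\le2$. If $N/[N,N]$ has dimension at least three, replace $N$ by this quotient. Otherwise $N$ is nonabelian and its Lie algebra has two generators. In that case replace $N$ by $N/[N,[N,N]]$, the Heisenberg group. The action remains transitive.

Let $\mathbb V$ be a $K'$-invariant complement of the derived algebra in the Lie algebra of $N$. Choose an invariant inner product making the two orthogonal. Derivatives along $\mathbb V$ are called horizontal.

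*Step 2: a field on $N$.* Let $a\ge1$. If $N=\mathbb R^q$ with $q\ge3$, put $w_0(x)=(a^2+|x|^2)^{-1}$ and $\phi(x)=-2w_0(x)x$. Then $\operatorname{div}\phi\le-2(q-2)w_0\le-2w_0$.

On the Heisenberg group use coordinates $(x,y,t)$, with horizontal fields $\partial_x-\frac y2\partial_t$ and $\partial_y+\frac x2\partial_t$. Put $m=a^2+x^2+y^2$ and $\lambda=m^2+t^2$, and define
$$w_0=\lambda^{-1/2},\qquad\phi=-\Big(\lambda^{-1/2}+\frac m\lambda\Big)(x,y)-\frac{4t}\lambda(-y,x).$$
Direct differentiation gives the horizontal divergence
$$\operatorname{div}\phi=-2(a^2m+t^2)\lambda^{-3/2}-2m/\lambda\le-2w_0,$$
where we used $m/\lambda\ge m^2\lambda^{-3/2}$.

In both cases $\phi:N\to\mathbb V$ is homogeneous of degree $-1$ jointly in $a$ and the coordinates, with $t$ counted twice. Consequently, with constants free of $a$:

- $|\phi|^2\le Cw_0$;
- all left-invariant derivatives of $\phi$ of orders one and two are at most $Cw_0$;
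- in the Heisenberg case, $|\partial_t\phi|\le Cw_0/a$;
- $w_0^{-1/2}\ge1$, and it has bounded left-invariant first derivatives.

Put $\Phi(g)=\phi(b(g))$ and $w(g)=w_0(b(g))$. Since $b(gz)=b(g)\cdot\varrho(g)b(z)$ and $\varrho$ is orthogonal, the first two derivatives of $\Phi$ on $G$ are at most $Cw$. Also $w(gz)\le C(1+|z|)^2w(g)$. Thus $\Phi$ satisfies (12), where for $|z|>t_0$ we integrate its gradient along a shortest path.

Let $\tau:\mathfrak g\to\mathbb V$ be the horizontal part of the derivative of $b$ at the identity, and let $\nabla\phi$ be the matrix of horizontal derivatives. Then
$$(v_i\Phi)(g)=\nabla\phi(b(g))\,\varrho(g)\tau v_i+O(w(g)/a). \tag{13}$$

*Step 3: a linear correction.* Let $\varrho'$ be the derivative of $\varrho$ at the identity, acting on $\mathbb V$. We claim that some linear map $T:\mathfrak g\to\mathbb V$ satisfies
$$T\tau^T=I,\qquad\mathcal AT:=\sum_i\varrho'(v_i)Tv_i=0. \tag{14}$$
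By linear duality, it is enough to show that $\operatorname{tr}B=0$ whenever a matrix $B$ and a vector $\beta\in\mathbb V$ satisfy $B\tau v=\varrho'(v)\beta$ for all $v\in\mathfrak g$.

Now $G$ acts transitively by isometries on $N/[N,N]\cong\mathbb V$. The stabilizer of the origin is connected, because $\mathbb V$ is simply connected. Its Lie algebra is $\ker\tau$, so it fixes $\beta$. Hence $F(g\cdot0)=\varrho(g)\beta$ defines a bounded invariant vector field on $\mathbb V$, with derivative $B$ at the origin. By invariance, its divergence equals $\operatorname{tr}B$ everywhere. The divergence theorem on large balls forces $\operatorname{tr}B=0$, which proves (14).

Define $\mathcal A_nT=E\{\varrho(Z_n)Tk_n\}$. Since $Ek_n=0$ and $\varrho(Z_n)=I+\varrho'(\operatorname{Log}Z_n)+O_*(n^{-1})$, we have $\mathcal A_n\to\mathcal A$. Let $\mathbb V_1$ be the orthogonal complement of the vectors fixed by $\varrho(G)$. Each $\mathcal A_n$ maps into $\mathbb V_1$, again because $Ek_n=0$. The range of $\mathcal A$ is exactly $\mathbb V_1$, because $G$ is connected. If $\mathcal B$ is a right inverse of $\mathcal A$ on $\mathbb V_1$, then for large $n$ the maps
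$$T_n=T-\mathcal B(\mathcal A_n\mathcal B)^{-1}\mathcal A_nT$$
satisfy $T_n\to T$ and $\mathcal A_nT_n=0$.

*Step 4: conclusion.* Set $\gamma_n(g)=T_n^T\varrho(g)^{-1}\Phi(g)$ and $U=\varrho(Z_n)T_nk_n$. Then $EU=0$ and $E\{U(\operatorname{Log}Z_n)^T\}\to T$. By (12) for $\Phi$, followed by (13) and (14),
$$\begin{aligned}E\langle k_n,\gamma_n(gZ_n)\rangle&=E\langle\varrho(g)U,\Phi(gZ_n)\rangle\\&=\sum_i\langle\varrho(g)Tv_i,(v_i\Phi)(g)\rangle+o(1)w(g)\\&=\operatorname{div}\phi(b(g))+\{O(1/a)+o(1)\}w(g),\end{aligned}$$
uniformly in $g$. Choose $a$ large and then $n$ large to get the first part of (10). The second part follows from $|\Phi|^2\le Cw$. $\square$

We now pass from $G$ to $\Theta$. Let $Z$ satisfy (4). When $d(Z)$ is below a small fixed constant, write $Z=\exp(\xi)\kappa$ with $\xi\in\mathfrak m$ small and $\kappa\in K$, and put $Z_*=\exp\xi$. Otherwise put $Z_*=Z$ and $\xi=0$. This construction commutes with conjugation by $K$, and
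$$Z_*\in ZK,\qquad|Z_*|+\|Z_*-I\|=O_*(n^{-1/2}),\qquad Z0=\iota\xi+O_*(n^{-1}). \tag{15}$$

**Lemma 5.** *Suppose that $\mathrm{vol}(t)$ is not $O(t^2)$. Let $k\in\mathfrak m$ satisfy $k=O_*(n^{-1/2})$ and $Ek=0$. Suppose that the law of $(Z_*,k)$ is invariant under $(z,k)\mapsto(\kappa z\kappa^{-1},\mathrm{Ad}(\kappa)k)$ for $\kappa\in K$, and that $M=nE(k\xi^T)$ has bounded inverse for large $n$. Then there are a bounded positive continuous function $w$ on $\Theta$ and maps $\Gamma_n:G\to\mathfrak m$ such that, for large $n$,*
$$\Gamma_n(g\kappa)=\mathrm{Ad}(\kappa^{-1})\Gamma_n(g),\qquad nE\langle k,\Gamma_n(gZ_*)\rangle\le-w(g0),\qquad|\Gamma_n(gz)|^2\le C\omega(z)^2w(g0).$$
*If $G$ is not amenable, $w$ is constant.*

**Proof.** By invariance, $M$ commutes with $\mathrm{Ad}(K)$. Let $\zeta$ be independent of $(Z_*,k)$ and uniform on a sphere in $\mathfrak k$, with covariance $I/n$. Take $\zeta=0$ if $\mathfrak k=0$. The pair
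$$Z_n=Z_*\exp\zeta,\qquad k_n=\mathrm{Ad}(\exp(-\zeta))(nM^{-1}k+n\zeta)$$
satisfies the hypotheses of Lemma 4, since $\operator{Log}Z_n=\xi+\zeta+O_*(n^{-1})$ and $k_n=nM^{-1}k+n\zeta+O_*(1)$. Its law is invariant under conjugation by $K$.

Take $\gamma_n$ and $w$ from Lemma 4. Replace them by the averages $\int_K\mathrm{Ad}(\kappa)\gamma_n(g\kappa)\,d\kappa$ and $\int_Kw(g\kappa)\,d\kappa$. Writing $gz\kappa=(g\kappa)(\kappa^{-1}z\kappa)$ shows that (10) is preserved. Now $\gamma_n(g\kappa)=\mathrm{Ad}(\kappa^{-1})\gamma_n(g)$, so
$$\langle k_n,\gamma_n(gZ_n)\rangle=\langle nM^{-1}k+n\zeta,\gamma_n(gZ_*)\rangle.$$
The term in $\zeta$ has mean zero. Take $\Gamma_n=M^{-T}\Pi\gamma_n$, where $\Pi$ is the orthogonal projection onto $\mathfrak m$. $\square$

**Proof of Theorem 1.** Existence and uniqueness were shown after Lemma 1. Take $n$ large enough that $E\{H(1+|ZZ'^{-1}|^2)\}<\infty$ in Lemma 2.

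(a) The group is unimodular by (F2). For $t\ge2$, let $u(g)=\min\{1,(2-\log|g|/\log t)_+\}$, which equals $1$ on $\{|g|\le t\}$. Summing over dyadic shells and using quadratic growth gives $\int|\nabla u|^2d\nu\le C/\log t$.

Suppose that $\delta$ has gain $\Delta\ge0$. By (9), the midpoint of $\delta$ and $\hat\eta^E$ has gain at least $\frac14E\|\dot Z\gamma(gZ,A)\|^2$. Apply Lemma 2 and (6) to this midpoint and let $t\to\infty$. We find that $P_{g0}^n(\delta\ne\hat\eta^E)=0$ for almost every $g$. By (C2), this holds for every $g$.

(b) We apply Lemma 5 with $k=\iota^T\dot Z_*^Te$. The law $P_0$ is $K$-invariant, and the law of $X$ given $Y$ is invariant under right multiplication by $K$. So the law of $(Z,e)$ is invariant under both $(\kappa Z,\kappa e)$ and $(Z\kappa^{-1},e)$. This gives the required invariance of $(Z_*,k)$.

It also shows that $E\dot Z_*^Te$ is fixed by $K$. For any $K$-fixed vector $b$ we have $\dot Z_*b=\dot Zb$, so $E\langle\dot Z_*^Te,b\rangle=0$ by (8). Hence $Ek=0$.

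To control $M$, put $\Omega=E[e\{\dot Zc(A)\}^T]$, which commutes with $K$. By (15), $\Omega\dot Z-\dot Z\Omega=\|\Omega\|O_*(n^{-1/2})$. Therefore, by (8),
$$\|\Omega\|_F^2=E\langle e,\Omega\dot Zc(A)\rangle=E\langle\dot Z^Te,\Omega c(A)\rangle+\|\Omega\|O(n^{-3/2})=\|\Omega\|O(n^{-3/2}).$$
Since $k=\iota^Te+O_*(n^{-1})$ and $\xi=\iota^T\{e-\dot Zc(A)\}+O_*(n^{-1})$, we get $M=n\,\iota^TE(ee^T)\iota+o(1)$. This has bounded inverse by Lemma 3.

Now consider
$$\delta=\hat\eta^E+\frac\epsilon n\dot X\iota\Gamma_n(X).$$
The correction is unchanged when $X$ is multiplied on the right by an element of $K$, so it may be evaluated at $gZ_*$. Its gain is
$$-\frac{2\epsilon}nE\langle k,\Gamma_n(gZ_*)\rangle-\frac{\epsilon^2}{n^2}E\|\dot Z_*\iota\Gamma_n(gZ_*)\|^2\ge\frac{2\epsilon-C\epsilon^2}{n^2}\,w(g0).$$
Take $\epsilon=1/C$, and let $\hat\eta^S$ be the average of $\delta$ over $X$ given $Y$. Averaging does not increase the risk, so (3) holds after rescaling $w$.

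(c) If $G$ is not amenable, (3) holds with constant $w$, so $\hat\eta^E$ is not minimax. If $G$ is amenable, let $\delta$ have bounded risk and take $u_j$ from (F1). Since $\mathcal E_{u_j}\le4$, Lemma 2 and dominated convergence give $\inf_g\Delta(g)\le\limsup_j\int\Delta\,u_j^2d\nu\le0$. $\square$

**Proof of Theorem 2.** Choose a smooth, compactly supported, right $K$-invariant function $u$ that equals $1$ on $\{g:g0\in B\}$. Then $\mathcal E_u$ vanishes on $K$. Subadditivity and (6) give $\mathcal E_u(ZZ'^{-1})\le C\{d(Z)+d(Z')\}^2=O_*(n^{-1})$. Also $H=O_*(n^{-1})$. Apply Lemma 2, noting that left and right Haar measure are comparable on compact sets. $\square$

**Proof of Theorem 3.** Draw $X$ uniformly from the coset $\{x:x0=\hat\eta_n\}$ and put $Z=g^{-1}X$. The law of $Z$ is invariant under conjugation by $K$. Let $k\in\mathfrak m$ be the gradient of $z\mapsto\ell(z0)$ at $Z_*$ in the left-invariant frame. For some $j$, and all $v\in\mathfrak m$ with $|v|\le1$,
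$$\ell(Z_*\exp(v)0)\le\ell(Z0)+\langle k,v\rangle+C\omega(Z)^j|v|^2. \tag{16}$$

Suppose first that $Ek\ne0$. This vector is fixed by $\mathrm{Ad}(K)$, so $X\exp(-\epsilon Ek)0$ depends only on $\hat\eta_n$. By (16), it has smaller constant risk for small $\epsilon$.

Suppose instead that $Ek=0$. We have $k=D\xi+O_*(n^{-1})$, where $D$ is the Hessian of $\ell$ at $0$. Thus $M=nDE(\xi\xi^T)+o(1)$, which has bounded inverse by Lemma 3 and (15). By Lemma 5 and (16), the estimator $X\exp\{\epsilon\Gamma_n(X)/n\}0$ lowers the risk at $g0$ by at least $n^{-2}(\epsilon-C\epsilon^2)w(g0)$. Take $\epsilon$ small. $\square$

**Proof of Theorem 4.** First let $p=1$. The group consists of the maps $(a_1,a_2)\mapsto(\theta+\sigma a_1,\sigma^2a_2)$, and the base point is $(0,1)$. Condition (C1) is clear. Condition (C2) holds because $(\sqrt f)'$ and $x(\sqrt f)'$ are square integrable.

For (C3), note that $f$ is bounded and that, for any set $S$,
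$$\alpha(g)\le P_{g0}(S)^{1/2}+P_0(S^c)^{1/2}.$$
Let $t=\max(|\theta|,\sigma^2,\sigma^{-2})$. If $t=\sigma^2$, take $S=[-t^{1/4},t^{1/4}]$. If $t=|\theta|$, take $S=[-t/2,t/2]$. If $t=\sigma^{-2}$, use $\alpha(g)=\alpha(g^{-1})$ and the first choice. In each case $\alpha(g)\le Ct^{-c}$, while $\omega(g)\le Ct^2$. Theorem 1(b) now applies.

For general $p$, draw the preliminary estimators independently in the $p$ populations. The formula for $c(A)$ then splits into blocks, so $\hat\eta^E$ is the best equivariant estimator in each population separately. Improve each one and add the gains. $\square$

**Proof of Theorem 5.** Part (a) follows by fixing the variances and applying the admissibility of the sample mean for $p\le2$ (Stein, 1956). The residuals then act only as randomization.

For (b), by sufficiency we may assume that $\delta_n$ is a function of the group element $X$ that corresponds to $\hat\eta^E$. Write $(\theta,\sigma)$ for the map $y\mapsto\theta+\sigma y$. Then $Z=(U_i,V_i)_{i\le p}$, with all components independent, $U_i\sim N(0,1/n)$ and $V_i^2\sim\chi^2_{n-1}/(n+1)$. Moreover $e=(U_i,V_i^2-1)_{i\le p}$.

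Only the variance coordinates are altered, and $E\{V_i^2(V_i^2-1)\mid U\}=0$. So Lemma 2 applies with $A=U$. The conditional copy is $Z'=(U_i,V_i')_{i\le p}$, and in each factor
$$ZZ'^{-1}=\big(U_i(1-V_i/V_i'),\,1\big)\cdot\big(0,\,V_i/V_i'\big).$$
The translation is $O_*(n^{-1})$, the logarithm of the dilation is $O_*(n^{-1/2})$, and $H=O_*(n^{-1})$. For smooth compactly supported $u$ and large $n$, it follows that
$$n^2\int\Delta\,u^2d\nu\le C\sum_i\int(\sigma_i\partial_{\sigma_i}u)^2d\nu+\frac Cn\sum_i\int(\sigma_i\partial_{\theta_i}u)^2d\nu,$$
where $d\nu=\prod_id\theta_i\,d\sigma_i/\sigma_i$ and $C$ does not depend on $u$.

Take $u=a(\theta)b(\log\sigma)$ equal to $1$ on $B$. Since $p\le2$, we can keep $a$ fixed and choose $b$ with $\int_{\mathbb R^p}|\nabla b|^2$ arbitrarily small. Letting $n\to\infty$ first, and then making this integral small, proves (b). $\square$
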